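\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks[4]

\begin{document}

\title{On Optimality and the Exact Worst Case of the Myopic Policy for Restless Bandits with Non-Identical Arms and Imperfect Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user who senses $k$ of $N$ independent, positively correlated two-state Markov channels in each of $T$ slots, with false alarm rate $\epsilon$. Let $\lambda$ be the discount factor times the largest channel correlation, let $S=\sum_{i=1}^{T-1}\lambda^i$, and let the slopes of the reward lie in $[a,b]$. Wang, Chen, Liu and Al~Agha stated that the myopic policy is optimal whenever $a/b\ge S$. We show that this fails for non-identical channels, and replace it by three results. First, under the weaker condition $a/b\ge S/(1+\epsilon(S-\lambda))$, the myopic policy is optimal for identical channels, and in general its loss is at most linear in the spread of the transition probabilities. This threshold is sharp as $\epsilon\to1$. Second, under the same condition and for the throughput reward, we determine all families of channels on which the policy is optimal. Third, for arbitrary channels and rewards convex in each belief, the optimal value is at most $1+(1-\epsilon)Sb/a$ times the myopic value. Over an infinite horizon this factor is exact.
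\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), myopic policy, non-identical channels, imperfect detection, worst-case ratio
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

We study opportunistic access to a set of Markov channels, only some of which can be sensed in each slot. Sensing a channel brings both an immediate reward and information for later slots. Balancing the two is a restless multi-armed bandit (RMAB) problem.

General RMAB problems are PSPACE-hard~\cite{PT}, so much attention has gone to the myopic policy, which looks at the immediate reward alone; see the review~\cite{NM}. For identical, positively correlated channels with perfect sensing, its optimality was proved by Zhao \emph{et al.}~\cite{ZKL} for two channels, by Ahmad \emph{et al.}~\cite{ALJZK} for any number of channels, and by Ahmad and Liu~\cite{AL} for multiple plays. Non-additive rewards are treated in~\cite{WC,LLA}. For imperfect sensing, Liu \emph{et al.}~\cite{LZK} and Wang \emph{et al.}~\cite{WCLAiid} obtained optimality results for identical channels when the false alarm rate is small, namely
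\begin{equation}
\epsilon<\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}.
\label{eq:rr}
\end{equation}
Liu, Weber and Zhang~\cite{LWZ} developed an index policy for this model and proved it optimal for identical arms under parameter restrictions. For non-identical arms with unequal rewards, Guha \emph{et al.}~\cite{GMS} showed that the myopic policy can lose a factor of order $N$ in average reward.

The closest work is that of Wang, Chen, Liu and Al~Agha~\cite{WCLA}; see also~\cite{WCL} and the multi-state study~\cite{W16}. Theorems~1 and~2 of~\cite{WCLA} state that, for non-identical channels, any $\epsilon$, and a $g$-regular reward with slopes in $[a,b]$, the myopic policy is optimal if
\begin{equation}
\frac ab\ \ge\ S\triangleq\sum_{i=1}^{T-1}\lambda^i,
\qquad \lambda\triangleq\beta\max_i\,(p^i_{11}-p^i_{01}).
\label{eq:old}
\end{equation}
This statement is incorrect for non-identical channels (Example~\ref{ex}), while for identical channels its hypothesis is stronger than necessary. Our contribution is three-fold:
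\begin{itemize}
\item We weaken~\eqref{eq:old} to $a/b\ge S/(1+\epsilon(S-\lambda))$ for all $N$ and $k$, with a further gain for $k=1$. Under this condition the myopic policy is optimal for identical channels, and otherwise its loss is at most linear in their spread (Theorem~\ref{th:opt}). The threshold is sharp as $\epsilon\to1$.
\item For the throughput reward, we prove that optimality from all initial beliefs forces the channels to be identical, unless $k$ of them permanently dominate the others (Theorem~\ref{th:class}).
\item With no condition such as~\eqref{eq:old}, we bound the ratio between the optimal and myopic values. For convex rewards and an infinite horizon, the bound is the exact worst case (Theorem~\ref{th:ratio}).
\end{itemize}

The main obstacle is that, when~\eqref{eq:rr} fails, the myopic policy need not serve the channels in round-robin order. We work instead with the slope of its value function, which we express as the discounted number of times that a tagged channel is sensed. Table~\ref{tab} places the results in context.

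\begin{table}[ht]
\centering
\caption{Myopic sensing with imperfect detection and throughput reward, for all horizons}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & Earlier work & This paper\\ \hline
Identical channels, any $k$ & optimal if \eqref{eq:rr} holds~\cite{WCLAiid} or $\lambda\le1/2$~\cite{WCLA} & optimal if $\lambda\le1/(1+\sqrt{1-\epsilon})$\\ \hline
Identical channels, $k=1$ & as above & also optimal if $\lambda\le(\sqrt5-1)/2$\\ \hline
Non-identical channels & stated to be optimal if $\lambda\le1/2$~\cite{WCLA} & exact worst-case ratio $(1-\lambda)/(1-\epsilon\lambda)$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:model} gives the model and Section~\ref{sec:axioms} the assumptions on the reward. Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}
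\label{sec:model}

We use the model of~\cite{WCLA}. There are $N$ independent channels. Channel $i$ is a Markov chain with states $1$ (good) and $0$ (bad) and transition probabilities $p^i_{rs}$, and $\delta_i\triangleq p^i_{11}-p^i_{01}\in(0,1)$. In each slot the user senses a set $A$ of $k$ channels, where $1\le k<N$. A sensed good channel returns an ACK with probability $\eta\triangleq1-\epsilon$, where $0<\epsilon<1$. A bad channel never returns an ACK, so the miss detection rate plays no role.

Let $\Omega=(\omega_1,\dots,\omega_N)$ be the belief vector, with $\omega_i$ the conditional probability that channel $i$ is good. Sensing turns a belief $\omega$ into the random posterior
\[
X_\omega=\begin{cases}1&\text{with probability }\eta\omega\quad\text{(ACK)},\\
\varphi(\omega)\triangleq\dfrac{\epsilon\omega}{1-\eta\omega}&\text{otherwise}\quad\text{(NACK)}.\end{cases}
\]
Direct computation gives $\E X_\omega=\omega$ and
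\begin{gather}
\E(X_\omega-\omega)^+=\E(\omega-X_\omega)^+=\eta\omega(1-\omega),\label{eq:spread}\\
\varphi(x)-\varphi(y)=\frac{\epsilon(x-y)}{(1-\eta x)(1-\eta y)}.\label{eq:phi}
\end{gather}
Put $\tau_i(\omega)=p^i_{01}+\delta_i\omega$. The next belief vector $\cT_A\Omega$ has entries $\tau_i(X_{\omega_i})$ for $i\in A$ and $\tau_i(\omega_i)$ for $i\notin A$. Different observations use independent randomness unless a coupling is specified. We often omit parentheses, as in $\tau\varphi y$.

The reward in a slot is $F(\Omega_A)$, where $\Omega_A=(\omega_i)_{i\in A}$. The user maximizes the expected sum of rewards over $T\ge2$ slots, discounted by $\beta\in(0,1]$. When $n$ slots remain after the current one, the optimal value is given by $V_{-1}=0$ and
\[
Q^A_n(\Omega)=F(\Omega_A)+\beta\,\E V_{n-1}(\cT_A\Omega),\qquad V_n=\max_{|A|=k}Q_n^A .
\]

\begin{definition}[Myopic Sensing Policy]
The myopic policy senses $k$ channels with the largest beliefs, with ties broken by any fixed rule. Its value, indexed like $V_n$, is $W_n$. The policy is called optimal if $W_n=V_n$ on $[0,1]^N$ for all $n<T$.
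\end{definition}

We write $V=V_{T-1}$ and $W=W_{T-1}$. With $\lambda=\beta\max_i\delta_i$, let
\[
S_n=\sum_{i=1}^n\lambda^i,\qquad \sigma_n=\sum_{i=2}^n\lambda^i,\qquad S=S_{T-1},\qquad\sigma=\sigma_{T-1}=S-\lambda .
\]
For $n\ge1$ we have $\lambda(1+S_{n-1})=S_n$ and $\lambda S_{n-1}=\sigma_n$. When $\beta<1$ we also allow $T=\infty$. The quantities $V,W,S,\sigma$ are then the limits of their finite-horizon versions, so our upper bounds need only be proved for finite $T$.

We shall need to follow the effect of an observation made in an earlier slot. For an interval $J=[l,h]\subseteq[0,1]$ with $l<h$, let $\iota_J(z)=l+(h-l)z$. For $\omega\in J$ put
\[
\alpha_J(\omega)=\eta\,\frac{\omega-l}{h-l},\qquad \varphi_J=\iota_J\circ\varphi\circ\iota_J^{-1}.
\]
Let $X^J_\omega$ equal $h$ with probability $\alpha_J(\omega)$ and $\varphi_J(\omega)$ otherwise. Its mean is $\omega$. Let $Z$ equal $0$ with probability $\epsilon$ and be uniform on $[0,1]$ otherwise. Define
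\[
P^Jf(\omega)=\E f(X^J_\omega),\qquad Y^J_\omega=\max\{\varphi_J(\omega),\iota_J(Z)\}.
\]
The superscript is dropped when $J=[0,1]$.

\begin{lemma}
\label{lem:basic}
For $\omega\in J$, the following hold.
\begin{enumerate}
\item $\varphi(\omega)\le\varphi_J(\omega)\le\omega$. The first inequality is strict if $l>0$ and $\omega<h$.
\item If $f$ is Lipschitz, so is $P^Jf$, and $(P^Jf)'(\omega)=\E f'(Y^J_\omega)$ almost everywhere. In particular, $P^J$ preserves upper and lower bounds on slopes.
\item $\tau_i(X^J_\omega)$ has the law of $X^{\tau_iJ}_{\tau_i\omega}$, and likewise for $Y$.
\item $P^J(Pf)(\omega)=\eta\omega f(1)+(1-\eta\omega)\,P^{\varphi J}f(\varphi\omega)$, where $\varphi J=[\varphi l,\varphi h]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Write $\omega=\iota_J(z)$. The odds of $\varphi_J(\omega)$ and of $\varphi(\omega)$ are, respectively,
\[
\frac{\epsilon zh+(1-z)l}{\epsilon z(1-h)+(1-z)(1-l)}
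\quad\text{and}\quad
\frac{\epsilon zh+\epsilon(1-z)l}{z(1-h)+(1-z)(1-l)} .
\]
This gives the first inequality. The second follows from $\varphi(z)\le z$.

2) By an affine change of variable, take $J=[0,1]$. Then
\[
(Pf)'(\omega)=\eta\int_{\varphi\omega}^1f'(z)\,dz+\frac{\epsilon}{1-\eta\omega}f'(\varphi\omega),
\]
and $\epsilon/(1-\eta\omega)=\epsilon+\eta\varphi(\omega)=\Pr\{Z\le\varphi\omega\}$.

3) This follows from $\tau_i\circ\iota_J=\iota_{\tau_iJ}$.

4) Each side integrates $f$ against a probability measure of mean $\omega$. Each measure consists of a mass $\eta\omega$ at $1$, a mass at $\varphi h$, and one further atom. The masses at $\varphi h$ are $\alpha_J(\omega)(1-\eta h)$ and $(1-\eta\omega)\alpha_{\varphi J}(\varphi\omega)$, which agree by~\eqref{eq:phi}. The last atom is determined by the total mass and the mean.
\end{proof}

\section{Axioms}
\label{sec:axioms}

Following the approach of~\cite{WC,WCLA}, we describe the admissible rewards by axioms. The first two are assumed throughout.

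\begin{axiom}[Symmetry]
\label{ax:sym}
$F:[0,1]^k\to\mathbb R$ is invariant under permutations of its arguments.
\end{axiom}

\begin{axiom}[Bounded Slopes]
\label{ax:slope}
There are $0<a\le b$ such that raising one argument of $F$ from $y$ to $x$ raises $F$ by at least $a(x-y)$ and at most $b(x-y)$.
\end{axiom}

The third axiom is needed only for Theorem~\ref{th:ratio}. Say that a function $f$ on $[0,1]$ has \emph{defect at most} $\gamma\ge0$ if
\begin{equation}
\E f(X)\ge f(x)-\gamma\,\E(x-X)^+
\label{eq:defect}
\end{equation}
for every two-valued random variable $X$ in $[0,1]$, where $x=\E X$. A convex function has defect $0$. A function with slopes in $[a,b]$ has defect at most $b-a$.

\begin{axiom}[Bounded Defect]
\label{ax:defect}
$F(0,\dots,0)\ge0$, and $F$ has defect at most $\gamma$ in each argument.
\end{axiom}

A $g$-regular function in the sense of~\cite{WCLA} is a symmetric increasing $F$ that satisfies
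\[
F(x,\omega_{-i})=c\,g(x)F(1,\omega_{-i})+c\,(1-g(x))F(0,\omega_{-i})
\]
for a constant $c$ and an increasing function $g$. Let $\Delta_{min},\Delta_{max}$ be the extreme values of $F(1,\omega_{-i})-F(0,\omega_{-i})$, and let $g'_{min}>0$ and $g'_{max}$ be those of $g'$. Then Axioms~\ref{ax:sym} and~\ref{ax:slope} hold with
\[
a=c\,g'_{min}\Delta_{min},\qquad b=c\,g'_{max}\Delta_{max},
\]
so~\eqref{eq:old} is the condition of~\cite{WCLA}. If $F\ge0$, Axiom~\ref{ax:defect} holds with $\gamma=b-a$, and with $\gamma=0$ when $g$ is convex. We normalize the \emph{throughput reward} as $F=\sum_{i\in A}\omega_i$, for which $a=b=1$ and $\gamma=0$.

\begin{remark}
In~\cite{WCLA}, the extremes of $g'$ are taken over $J_0=[\min_ip^i_{01},\max_ip^i_{11}]$. Beliefs that start in $J_0$ stay there. If $\bar\omega_i$ is the point of $J_0$ nearest to $\omega_i$, then $F(\bar\Omega_A)+a\sum_{i\in A}(\omega_i-\bar\omega_i)$ agrees with $F$ on $J_0^k$ and satisfies Axioms~\ref{ax:sym} and~\ref{ax:slope} with the constants computed on $J_0$. For such initial beliefs, Theorem~\ref{th:opt} therefore also holds with those constants.
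\end{remark}

\section{Analysis of the Myopic Sensing Policy under Imperfect Sensing}
\label{sec:analysis}

We first study the slopes of the value functions. We then derive the condition of optimality, and finally determine what happens for general non-identical channels.

\subsection{Pseudo Value Functions and Their Slopes}

The first lemma holds for arbitrary channels. Its slope bound is the counterpart of~\cite[Lemma~4]{WCLA} for the optimal value. For $\gamma=0$, its second assertion is the familiar preservation of convexity under Bayesian updating~\cite{SS}.

\begin{lemma}
\label{lem:V}
In each coordinate, $Q_n^A$ and $V_n$ have slopes in $[0,b(1+S_n)]$. Under Axiom~\ref{ax:defect}, they also have defect at most $\gamma(1+S_n)$.
\end{lemma}

\begin{proof}
Both kinds of bound add under sums and are preserved by averages and maxima. For the defect of a maximum, apply~\eqref{eq:defect} to the function that is largest at $x$. Composition with $\tau_i$ multiplies both bounds by $\delta_i$. The operator $P$ preserves slope bounds by Lemma~\ref{lem:basic}.

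It also preserves defect bounds. Let $f$ have defect at most $\gamma'$, and let $X$ be two-valued with mean $x$. Under the law of $X$ reweighted by $(1-\eta X)/(1-\eta x)$, the variable $\varphi X$ has mean $\varphi x$. Hence, by~\eqref{eq:defect} and~\eqref{eq:phi},
\begin{align*}
\E Pf(X)-Pf(x)&=\E[(1-\eta X)f(\varphi X)]-(1-\eta x)f(\varphi x)\\
&\ge-\gamma'\,\E[(1-\eta X)(\varphi x-\varphi X)^+]
=-\frac{\gamma'\epsilon}{1-\eta x}\,\E(x-X)^+ ,
\end{align*}
and $\epsilon\le1-\eta x$. The lemma follows by induction, since $1+\lambda(1+S_{n-1})=1+S_n$.
\end{proof}

From here through Lemma~\ref{lem:exchange}, the channels are identical, with common parameters $p_{01},p_{11},\delta,\tau$. Then $W_n$ is symmetric and does not depend on the tie-breaking rule. We tag one channel and call its belief $u$. The other beliefs form a sorted list $R=(r_1\ge\dots\ge r_{N-1})$. For any list $R$, let $M_jR$ be the random list of next beliefs when its $j$ largest entries are sensed.

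\begin{definition}[Pseudo Value Functions and Sensing Counts]
The values of sensing and of skipping the tagged channel are
\begin{align*}
W_n^1(u;R)&=F(u,r_1,\dots,r_{k-1})+\beta\,\E W_{n-1}(\tau X_u,M_{k-1}R),\\
W_n^0(u;R)&=F(r_1,\dots,r_k)+\beta\,\E W_{n-1}(\tau u,M_kR).
\end{align*}
The sensing counts are defined by $I_{-1}=0$ and
\[
I_n^1(u;R)=1+\lambda\,\E I_{n-1}(\tau Y_u;M_{k-1}R),\qquad
I_n^0(u;R)=\lambda\,\E I_{n-1}(\tau u;M_kR),
\]
with $I_n=I_n^1$ if $u>r_k$ and $I_n=I_n^0$ otherwise.
\end{definition}

Thus $I_n$ is the expected $\lambda$-discounted number of slots in which the tagged channel is sensed, in a process where that channel is updated by $Y$ in place of $X$. Clearly $0\le I_n^0\le S_n$ and $0\le I_n\le1+S_n$. We write $L_n,L_n^0,L_n^1$ for $W_n,W_n^0,W_n^1$ under the throughput reward.

\begin{lemma}
\label{lem:slope}
The functions $W_n,W_n^0,W_n^1$ are Lipschitz in $u$. Almost everywhere,
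\[
aI_n\le\partial_uW_n\le bI_n,\qquad aI^j_n\le\partial_uW^j_n\le bI^j_n\quad(j=0,1).
\]
In particular, $\partial_uL_n=I_n$ and $\partial_uL^j_n=I^j_n$, and both $W_n-aL_n$ and $bL_n-W_n$ are nondecreasing in every coordinate.
\end{lemma}

\begin{proof}
Given the bounds for $W_{n-1}$, those for $W_n^0$ and $W_n^1$ follow from Axiom~\ref{ax:slope} and Lemma~\ref{lem:basic}(2). Moreover, $W_n=W_n^1$ for $u\ge r_k$ and $W_n=W_n^0$ for $u\le r_k$. The two agree at $u=r_k$ because the channels are identical.
\end{proof}

\subsection{Myopic Sensing Policy: A Weaker Condition of Optimality}

Call a function of $(u;R)$ \emph{monotone} if it is nondecreasing in $u$ and nonincreasing in every entry of $R$. The next two lemmas are the core of the analysis.

\begin{lemma}
\label{lem:mono}
Let $\mu_n=1-\lambda-\eta\sigma_n$. If $k=1$, one may instead take $\mu_n=(1-\lambda)(1-\sigma_n)$. If $n\ge1$ and $\mu_n\ge0$, then for all $0\le m\le n$ the function $I_m$ is monotone and $I_m^1-I_m^0\ge\mu_n$ everywhere.
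\end{lemma}

\begin{lemma}
\label{lem:exchange}
Suppose that $n\ge0$ and $\lambda+\eta\sigma_n\le1$. For every interval $J$, all $y\le x$ in $J$, and every list $C$ of $N-2$ beliefs,
\begin{equation}
\E L_n(x,X^J_y,C)-\E L_n(X^J_x,y,C)\le(1+\eta S_n)(x-y).
\label{eq:exchange}
\end{equation}
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:key}.
\end{proof}

The slope bounds alone give~\eqref{eq:exchange} with $1+S_n$ on the right, which leads to~\eqref{eq:old}. The factor $\eta$ is the source of the improvement. To state it, measure the spread of the channels by
\[
d\triangleq\max_{i,j}\max\big\{|p^i_{01}-p^j_{01}|,\ |p^i_{11}-p^j_{11}|\big\}.
\]

\begin{theorem}
\label{th:opt}
Let $\chi=\epsilon$ if $k\ge2$, and $\chi=\max\{\epsilon,\lambda\}$ if $k=1$. Suppose that
\begin{equation}
\frac ab\ \ge\ \frac{\sum_{i=1}^{T-1}\lambda^i}{1+\chi\sum_{i=2}^{T-1}\lambda^i}.
\label{eq:new}
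\end{equation}
If the channels are identical, the myopic policy is optimal. For arbitrary channels and every initial belief vector,
\begin{equation}
0\le V-W\le d\,k\,b\,(1+S)^2\sum_{t=1}^{T-1}\beta^t .
\label{eq:loss}
\end{equation}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:new} says that one of the following holds:
\begin{align}
a(1-\lambda-\eta\sigma)&\ge(b-a)S,\label{eq:c1}\\
k=1\quad\text{and}\quad a(1-\lambda)(1-\sigma)&\ge(b-a)S.\label{eq:c2}
\end{align}
Each remains true when $T$ or $\lambda$ is decreased.

\emph{Identical channels.} We have $W_0=V_0$. Let $1\le n<T$ and assume $W_{n-1}=V_{n-1}$.

Suppose that~\eqref{eq:c1} holds. Let $B$ be a set of $k-1$ channels, and let $i,j\notin B$ have beliefs $x\ge y$. Let $C$ be the random list of next beliefs of the channels other than $i,j$ when $B$ is sensed. Put
\begin{align*}
D_1&=\beta\,\E[L_{n-1}(\tau X_x,\tau y,C)-L_{n-1}(\tau X_y,\tau y,C)],\\
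D_0&=\beta\,\E[L_{n-1}(\tau x,\tau X_y,C)-L_{n-1}(\tau y,\tau X_y,C)].
\end{align*}
The two subtracted terms are equal by symmetry, and the same is true with $W_{n-1}$ in place of $L_{n-1}$. Lemmas~\ref{lem:basic}(2) and~\ref{lem:slope} therefore give
\[
Q_n^{B\cup\{i\}}-Q_n^{B\cup\{j\}}\ge a(x-y)+aD_1-bD_0,\qquad D_0\le S_n(x-y).
\]
Lemma~\ref{lem:basic}(3) and Lemma~\ref{lem:exchange}, with $J=[p_{01},p_{11}]$, give
\[
D_0-D_1\le\lambda(1+\eta S_{n-1})(x-y)=(\lambda+\eta\sigma_n)(x-y).
\]
Hence
\[
Q_n^{B\cup\{i\}}-Q_n^{B\cup\{j\}}\ge(x-y)\big[a(1-\lambda-\eta\sigma_n)-(b-a)S_n\big]\ge0 .
\]
Any sensing set can be turned into the myopic one by such exchanges, so $W_n=V_n$.

Suppose instead that~\eqref{eq:c2} holds. By Lemmas~\ref{lem:slope} and~\ref{lem:mono},
\[
\partial_u(W_n^1-W_n^0)\ge a(I_n^1-I_n^0)-(b-a)I_n^0\ge a(1-\lambda)(1-\sigma_n)-(b-a)S_n\ge0 .
\]
The difference vanishes at $u=r_1$, so $W_n^1\le W_n^0$ for $u\le r_1$. No channel is a better choice than one of largest belief, and again $W_n=V_n$.

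\emph{Arbitrary channels.} Consider identical channels with parameters $\min_ip^i_{01}$ and $\min_ip^i_{11}$, and underline the quantities of that system. Its correlation lies between $\min_i\delta_i$ and $\max_i\delta_i$, so its myopic policy is optimal. Also $0\le\tau_i-\underline\tau\le d$ on $[0,1]$. If $A$ is the myopic set, induction and Lemma~\ref{lem:V} give
\[
W_n(\Omega)\ge F(\Omega_A)+\beta\,\E\underline V_{n-1}(\cT_A\Omega)
\ge F(\Omega_A)+\beta\,\E\underline V_{n-1}(\underline{\cT}_A\Omega)=\underline V_n(\Omega).
\]

It remains to bound $V_n-\underline V_n$. Let $K_n$ be the least constant such that raising every belief by at most $s$ raises $\underline V_n$ by at most $K_ns$. In $\underline Q_n^A$, raise first the $k$ sensed coordinates and then the others. Lemma~\ref{lem:V} gives $K_n\le kb(1+S)+\lambda K_{n-1}$, with $K_{-1}=0$. Thus $K_n\le kb(1+S)^2$ for $n<T$. Comparing the two systems under the same action and observations yields
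\[
\sup(V_n-\underline V_n)\le\beta\sup(V_{n-1}-\underline V_{n-1})+\beta K_{n-1}d .
\]
Since $V_0=\underline V_0$, this proves~\eqref{eq:loss}.
\end{proof}

Condition~\eqref{eq:new} is strictly weaker than~\eqref{eq:old} for every $T\ge3$. Its right-hand side tends to $S/(1+\sigma)$ as $\epsilon\to1$, and this limit cannot be lowered.

\begin{proposition}
\label{prop:sharp}
Fix a finite $T\ge2$, a discount factor $\beta$, probabilities $0<p_{01}<p_{11}<1$, and slopes with $a/b<S/(1+\sigma)$. Take $N=T+2$ identical channels and $k=N-1$. For every $\epsilon$ close enough to $1$, there are a $g$-regular reward with constants $a,b$ and initial beliefs in $[p_{01},p_{11}]$ for which $W<V$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Myopic Sensing Policy: Non-Identical Channels}

The right-hand side of~\eqref{eq:loss} cannot be replaced by zero, even under~\eqref{eq:old}.

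\begin{example}
\label{ex}
Take $N=T=2$, $k=1$, $\beta=1$, $\epsilon=0.1$ and the throughput reward. Let $(p^1_{01},p^1_{11})=(0.459,0.559)$ and $(p^2_{01},p^2_{11})=(0.3,0.7)$, and start from the stationary beliefs $(0.51,0.5)$. Condition~\eqref{eq:old} reads $1\ge0.4$. The myopic policy senses channel~1, switches after a NACK, and earns
\[
0.51+0.459\cdot0.559+0.541\cdot0.5=1.037081 .
\]
Sensing channel~2 first and switching after a NACK earns
\[
0.5+0.45\cdot0.7+0.55\cdot0.51=1.0955 .
\]
\end{example}

The gap in~\cite{WCLA} is the use of symmetry in its Lemmas~3 and~5. Two channels with equal beliefs but different transition probabilities are not interchangeable, because their observations differ in value. The next theorem shows how general this failure is. Call the channels \emph{separated} if there is a set $D$ of $k$ channels with $p^i_{01}\ge p^j_{11}$ for all $i\in D$ and $j\notin D$.

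\begin{theorem}
\label{th:class}
Consider the throughput reward and a finite horizon $T\ge2$. If the myopic policy is optimal, then the channels are identical or separated. For separated channels it is always optimal. Consequently, under~\eqref{eq:new}, it is optimal if and only if the channels are identical or separated.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

For general channels, the quantity $Sb/a$ in~\eqref{eq:old} determines the worst-case performance ratio.

\begin{theorem}
\label{th:ratio}
Under Axioms~\ref{ax:sym}--\ref{ax:defect}, for arbitrary channels, horizon and initial beliefs,
\begin{equation}
V\le\Big(1+(1-\epsilon)\,\frac{b+\gamma}{a}\,S\Big)\,W .
\label{eq:ratio}
\end{equation}
For $\gamma=0$ and $T=\infty$ the constant is best possible. More precisely, fix any $k$, $\epsilon$, $\beta<1$, $\delta=\max_i\delta_i$ and $a\le b$. Over all $N$, all channels and all nonnegative $g$-regular rewards with convex $g$ and these constants,
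\[
\sup\frac VW=1+(1-\epsilon)\,\frac ba\,\frac{\lambda}{1-\lambda}.
\]
The supremum is unchanged if the initial beliefs are required to be stationary.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $U(\Omega)=\beta V_{n-1}(\tau_1\omega_1,\dots,\tau_N\omega_N)$. By Lemma~\ref{lem:V}, in each coordinate $U$ has slopes in $[0,bS]$ and defect at most $\gamma S$. Replace $\omega_i$ by $X_{\omega_i}$ for one $i\in A$ at a time. By~\eqref{eq:spread},
\[
-\eta\gamma S\sum_{i\in A}\omega_i\ \le\ Q_n^A(\Omega)-F(\Omega_A)-U(\Omega)\ \le\ \eta bS\sum_{i\in A}\omega_i .
\]
The myopic set $\widetilde A$ maximizes both $F(\Omega_A)$ and $\sum_{i\in A}\omega_i$, and $F(\Omega_{\widetilde A})\ge a\sum_{i\in\widetilde A}\omega_i$. With $\kappa=\eta S(b+\gamma)/a$, it follows that
\[
V_n(\Omega)\le Q_n^{\widetilde A}(\Omega)+\kappa F(\Omega_{\widetilde A})
=(1+\kappa)F(\Omega_{\widetilde A})+\beta\,\E V_{n-1}(\cT_{\widetilde A}\Omega).
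\]
Induction gives $V_n\le(1+\kappa)W_n$.

\emph{Lower bound.} As in the example of~\cite{GMS}, we let steady channels hide many bursty ones. Fix an integer $H$ and a small $p>0$. Take $k$ steady channels with $(p_{01},p_{11})=(p+p^2,p+2p^2)$. Take $kH$ bursty channels with correlation $\delta$ and stationary probability $p$. Start all channels from their stationary beliefs. Let $F=\sum_{i\in A}g(\omega_i)$, where $g$ is convex and continuously differentiable, $g(0)=0$, $g'=a$ on $[0,2p]$, and $g'=b$ on $[3p,1]$. This reward is $g$-regular, with $c=1$ and the function $g/g(1)$. Also $g(\omega)\ge b(\omega-3p)$ for all $\omega$.

The steady beliefs always exceed $p$, and unsensed bursty beliefs stay equal to $p$. So the myopic policy senses only steady channels, and
\[
W\le\frac{ka(p+2p^2)}{1-\beta}.
\]

Now split the bursty channels into $k$ groups of size $H$. In each group, sense a new channel in every slot until the first ACK, and then keep that channel through slot $H$. Its expected belief $j$ slots after the ACK is at least $\delta^j$. Since rewards are nonnegative,
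\[
V\ge k\sum_{t=1}^H\beta^{t-1}(1-\eta p)^{t-1}\Big[ap+\eta p\,b\sum_{j=1}^{H-t}\beta^j(\delta^j-3p)\Big].
\]
Letting $p\to0$ and then $H\to\infty$ gives $\sup V/W\ge1+\eta(b/a)\lambda/(1-\lambda)$.
\end{proof}

\subsection{Discussion}

Consider the throughput reward. Condition~\eqref{eq:old} holds for all $T$ exactly when $\lambda\le1/2$. Condition~\eqref{eq:new} holds for all $T$ when
\[
\lambda\le\frac1{1+\sqrt{1-\epsilon}},\qquad\text{or when}\qquad k=1\ \text{ and }\ \lambda\le\frac{\sqrt5-1}2 .
\]
Thus, on any identical channels, the myopic policy is optimal once the detector is noisy enough. This complements~\eqref{eq:rr}, which requires an accurate detector, and neither result contains the other. For instance, let $p_{01}=0.2$, $p_{11}=0.8$ and $\beta=1$. Then~\eqref{eq:old} fails for $T\ge4$, and~\eqref{eq:rr} requires $\epsilon<1/16$. Theorem~\ref{th:opt} covers every $\epsilon$ when $k=1$, and every $\epsilon\ge5/9$ for any $k$.

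For non-identical channels, Theorem~\ref{th:ratio} guarantees a fraction $(1-\lambda)/(1-\epsilon\lambda)$ of the optimal throughput, for any $N$ and $k$. For convex $g$ and $T=\infty$, condition~\eqref{eq:old} is precisely the condition under which a fraction $1/(2-\epsilon)$ is guaranteed.

The linear order in $d$ in~\eqref{eq:loss} is also necessary. Take $N=T=2$, $k=1$, and two channels with stationary probability $1/2$ whose values of $p_{11}$ differ by $d$. Let the initial beliefs tend to $(1/2,1/2)$ with the less correlated channel ahead. The throughput loss then tends to $\beta\eta d/2$.

We do not claim that~\eqref{eq:new} is sharp for a fixed $\epsilon<1$, or that~\eqref{eq:ratio} is sharp for finite $T$ or for $\gamma>0$.

\section{Conclusion}
\label{sec:conclusion}

We have weakened the condition of~\cite{WCLA} to one that is sharp as the false alarm rate tends to one. We have also corrected its conclusion for non-identical channels, by classifying the cases of exact optimality for the throughput reward and finding the exact worst-case ratio for convex rewards. The exact threshold at a fixed false alarm rate and the exact ratio for non-convex rewards are left open.

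\appendices

\section{Proof of Lemmas~\ref{lem:mono} and~\ref{lem:exchange}}
\label{app:key}

In this appendix the channels are identical. A list $C$ of $N-2$ beliefs is sorted as $c_1\ge\dots\ge c_{N-2}$, with the conventions $c_0=1$ and $c_{N-1}=0$. We begin by comparing the two orders in which a pair of channels can be observed. Interchange arguments were used for perfect sensing in~\cite{ALJZK,AL}, and active and passive slopes are compared for a single arm in~\cite{LWZ}.

\begin{lemma}
\label{lem:two}
Let $m\ge0$. Suppose that $I_m$ and $I_{m-1}$ are monotone and that $I_m^1\ge I_m^0$. Let $s,y\in J=[l,h]$, and suppose that $c_k\le y$ and $c_{k-1}\ge\varphi_Jy$. Then there are $e_0,e_1\in[0,S_m]$ such that
\begin{equation}
I_m(s;\varphi_Jy,C)\le1+e_0,\qquad
\E I_m(Y^J_s;y,C)\ge(1-\eta y)e_1,\qquad
e_0-e_1\le\eta(1-h)S_m .
\label{eq:three}
\end{equation}
Consequently,
\begin{equation}
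\E I_m(s;X^J_y,C)-\E I_m(Y^J_s;y,C)\le1+\eta S_m .
\label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
The function $e(z)=\lambda\,\E I_{m-1}(\tau z;\tau\varphi_Jy,M_{k-1}C)$ is nondecreasing and takes values in $[0,S_m]$. Put $e_0=\E e(Y_s)$ and $e_1=\E e(Y_s^J)$.

The $k-1$ largest entries of $(\varphi_Jy,C)$ may be taken to be $c_1,\dots,c_{k-1}$. Hence
\[
I_m(s;\varphi_Jy,C)\le I^1_m(s;\varphi_Jy,C)=1+e_0 .
\]
The $k$ largest entries of $(y,C)$ may be taken to be $y,c_1,\dots,c_{k-1}$. Hence, for every $z$,
\[
I_m(z;y,C)\ge I_m^0(z;y,C)=\lambda\,\E I_{m-1}(\tau z;\tau X_y,M_{k-1}C)\ge(1-\eta y)\,e(z).
\]
In the last step we kept only the NACK outcome of $X_y$, and used monotonicity with $\varphi y\le\varphi_Jy$.

For $\theta<\varphi_Js$ we have $\Pr\{Y_s^J>\theta\}=1$. For $\varphi_Js\le\theta\le1$ we have $\theta\ge\max\{l,\varphi s\}$, so
\[
\Pr\{Y_s>\theta\}=\eta(1-\theta),\qquad
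\Pr\{Y^J_s>\theta\}=\frac{\eta(h-\theta)^+}{h-l}\ge\eta(h-\theta).
\]
Thus every upper tail probability of $Y_s$ exceeds that of $Y_s^J$ by at most $\eta(1-h)$. The sets $\{e>t\}$ are upper intervals. Integrating over $t\in[0,S_m]$ gives the third inequality of~\eqref{eq:three}.

Finally, $X_y^J\ge\varphi_Jy$. By monotonicity, the left side of~\eqref{eq:two} is at most
\[
1+(e_0-e_1)+\eta ye_1\le1+\eta(1-h+y)S_m\le1+\eta S_m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Suppose that two sorted lists satisfy $R\le R'$ entrywise. Couple their observations so that an ACK for $r_i$ implies an ACK for $r_i'$. Then $M_jR\le M_jR'$ after sorting. So if $I_{n-1}$ is monotone, then $I_n^0$ and $I_n^1$ are monotone. If in addition $I_n^1\ge I_n^0$, then $I_n$ is monotone, because raising $u$ or lowering $R$ can only switch $I_n$ from $I_n^0$ to $I_n^1$.

We have $I_0^1-I_0^0=1$, and $\mu_n$ is nonincreasing in $n$. By induction it therefore suffices to prove $I_n^1-I_n^0\ge\mu_n$, with Lemma~\ref{lem:two} available for $m=n-1$.

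Let $J=[p_{01},p_{11}]$, $s=\tau u$ and $y=\tau r_k$. Let $C$ be the random list of next beliefs of the entries of $R$ other than $r_k$, when $r_1,\dots,r_{k-1}$ are sensed. The $k-1$ sensed entries become at least $\tau\varphi r_k=\varphi_Jy$. The unsensed entries become at most $y$. Hence $c_{k-1}\ge\varphi_Jy$ and $c_k\le y$ for every outcome. By Lemma~\ref{lem:basic}(3),
\[
I_n^1(u;R)=1+\lambda\,\E I_m(Y_s^J;y,C),\qquad I_n^0(u;R)=\lambda\,\E I_m(s;X_y^J,C).
\]
Now~\eqref{eq:two} gives $I_n^1-I_n^0\ge1-\lambda(1+\eta S_m)=1-\lambda-\eta\sigma_n$.

It remains to treat $k=1$ with the second choice of $\mu_n$, where $\sigma_n\le1$. Here $C$ is deterministic, and
\[
I_n^0=\lambda\big[(1-\eta r_1)I_m(s;\varphi_Jy,C)+\eta r_1I_m(s;p_{11},C)\big].
\]
Both values of $I_m$ are at most $1+e_0$. The second is also at most $S_m$, since $s\le p_{11}$ makes it a value of $I_m^0$. With $w=\eta\min\{r_1,y\}$, we get
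\[
I_n^0\le\lambda(1-w)(1+e_0)+w\sigma_n .
\]
Moreover,
\[
0\le\eta y-w=\eta(y-r_1)^+\le\eta p_{01}(1-r_1)\le\eta p_{01}(1-w).
\]
Combining these with~\eqref{eq:three},
\begin{align*}
I_n^1-I_n^0&\ge1-\lambda(1-w)-w\sigma_n-\lambda(1-w)(e_0-e_1)-\lambda(\eta y-w)e_1\\
&\ge w(1-\sigma_n)+(1-w)\big[1-\lambda-\eta(1-\delta)\sigma_n\big]\\
&\ge(1-\lambda)(1-\sigma_n).
\end{align*}
The last step uses $\eta(1-\delta)\le1-\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
For a symmetric function $G$ of two beliefs, write
\[
\Phi^J[G](x,y)=\E G(x,X^J_y)-\E G(X^J_x,y).
\]
We use induction on $n$, for all $J$ and $C$ at once. The hypotheses of Lemma~\ref{lem:two} on $I_n$ and $I_{n-1}$ hold by Lemma~\ref{lem:mono}, or trivially if $n=0$.

Suppose that $C=(c,C')$ with $y<c<x$. Add and subtract $\E L_n(x,y,X^J_c,C')$. By symmetry, this splits the left side of~\eqref{eq:exchange} into the same expressions for the pairs $(x,c)$ and $(c,y)$. The right side splits in the same way. Repeating this, we may assume that no entry of $C$ lies in $(y,x)$. There are then three cases.

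\textbf{Case 1: $c_k\le y$ and $c_{k-1}\ge\varphi_Jy$.} The left side of~\eqref{eq:exchange} vanishes at $x=y$. By Lemmas~\ref{lem:basic}(2) and~\ref{lem:slope}, it equals
\[
\int_y^x\big[\E I_n(s;X_y^J,C)-\E I_n(Y_s^J;y,C)\big]\,ds ,
\]
and~\eqref{eq:two} applies.

In the other two cases we use $U(u,v)=\beta\,\E L_{n-1}(\tau u,\tau v,M_jC)$ for a suitable $j$. This function is symmetric, with slopes in $[0,S_n]$. For every interval $J'$ and all $y'\le x'$ in $J'$,
\begin{equation}
\Phi^{J'}[U](x',y')\le x'-y' .
\label{eq:U}
\end{equation}
Indeed, $U=0$ if $n=0$. If $n\ge1$, use Lemma~\ref{lem:basic}(3), the induction hypothesis, and $\lambda(1+\eta S_{n-1})=\lambda+\eta\sigma_n\le1$.

\textbf{Case 2: $c_k>y$, and hence $c_k\ge x$.} Take $j=k$ and write
\[
L_n(u,v,C)=c_1+\dots+c_k+U(u,v)+G(u,v).
\]
Then $G$ is symmetric and vanishes when $u,v\le c_k$. For $v\le c_k$ we have $G(u,v)=L_n(u,v,C)-L_n^0(u;v,C)$, whose slope in $u$ is $I_n-I_n^0\ge0$. Hence $G(h,y)\ge0$, and
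\[
\Phi^J[G](x,y)=\alpha_J(y)G(h,x)-\alpha_J(x)G(h,y)\le\alpha_J(y)\,[G(h,x)-G(h,y)].
\]
For $s\le x\le c_k$ we have $I_n(s;h,C)=I_n^0(s;h,C)\le S_n$. Since $U$ is nondecreasing,
\[
G(h,x)-G(h,y)\le L_n(h,x,C)-L_n(h,y,C)\le S_n(x-y).
\]
As $\alpha_J\le\eta$, adding~\eqref{eq:U} proves~\eqref{eq:exchange}.

\textbf{Case 3: $c_{k-1}<\varphi_Jy$.} Then $k\ge2$, and we take $j=k-2$. For $u,v\ge\varphi_Jy$ both channels are sensed, so
\[
L_n(u,v,C)=u+v+c_1+\dots+c_{k-2}+\widehat U(u,v),\qquad \widehat U(u,v)=\E U(X_u,X_v).
\]
This covers every argument that occurs in~\eqref{eq:exchange}. The affine part contributes nothing to $\Phi^J$.

Put $f=U(\cdot,1)$ and $\xi=P^J(Pf)-Pf$ on $J$. By Lemma~\ref{lem:basic}(4),
\begin{align*}
\E\widehat U(x,X^J_y)
&=\eta x\,P^J(Pf)(y)+(1-\eta x)\Big[\eta y\,f(\varphi x)+(1-\eta y)\,\E U\big(\varphi x,X^{\varphi J}_{\varphi y}\big)\Big].
\end{align*}
Substitute $(1-\eta x)f(\varphi x)=Pf(x)-\eta xf(1)$, and subtract the same identity with $x$ and $y$ exchanged. This gives
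\begin{equation}
\Phi^J[\widehat U](x,y)=\eta\,[x\xi(y)-y\xi(x)]+(1-\eta x)(1-\eta y)\,\Phi^{\varphi J}[U](\varphi x,\varphi y).
\label{eq:both}
\end{equation}
By~\eqref{eq:U} and~\eqref{eq:phi}, the last term is at most $\epsilon(x-y)$. The function $\xi$ is a difference of two functions with slopes in $[0,S_n]$, so it is $S_n$-Lipschitz. Also $\xi(h)=0$, because $X^J_h=h$. Therefore
\[
x\xi(y)-y\xi(x)=(x-y)\xi(y)+y[\xi(y)-\xi(x)]\le(x-y)S_n(h-y)+yS_n(x-y)\le S_n(x-y).
\]
So~\eqref{eq:both} is at most $(\epsilon+\eta S_n)(x-y)$, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Take $\epsilon$ so close to $1$ that $q=\epsilon^{NT}$ satisfies
\begin{equation}
a(1+\sigma)+(1-q)\,b(1+S)<q\,bS .
\label{eq:q}
\end{equation}
Let $\psi=\tau\circ\varphi$, and choose $y$ slightly below the fixed point of $\tau$. Then
\[
\tau y>y>\tau\psi y>\psi\tau y .
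\]
The middle inequality holds at the fixed point, and hence near it. The last is Lemma~\ref{lem:basic}(1) for $J=[p_{01},p_{11}]$. Put $v_j=\psi^j\tau y$ and $w_j=\psi^j\tau\psi y$. Since $\psi$ is strictly increasing,
\[
v_0>y>w_0>v_1>w_1>\cdots .
\]
We may therefore choose $g$ with $g(0)=0$ and continuous derivative in $[a,b]$, such that $g'=b$ near $v_0,\dots,v_T$ and $g'=a$ near $y,w_0,\dots,w_T$. Let $F=\sum_{i\in A}g(\omega_i)$.

Choose $y<x<z$ with $z$ close to $y$. Let $R$ consist of $T$ copies of $z$ and one copy of $y$, so that $r_k=y$. For this additive reward, the induction in Lemma~\ref{lem:slope} gives, almost everywhere,
\[
\partial_sW^j_{T-1}(s;R)=\E\sum_{t=0}^{T-1}\lambda^tg'(u_t)\,\mathbf 1\{\text{the tagged channel is sensed at step }t\}.
\]
Here $u_t$ is the tagged belief in the process that defines $I^j_{T-1}(s;R)$. With probability at least $q$, no other channel returns an ACK and every draw of $Z$ is zero. Consider this event, for $s\in(y,x)$.

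If $j=1$, the tagged channel is sensed at step $0$. At step $1$ its belief $\psi s$ is below both $\psi z$ and $\tau y$, so it is skipped. At step $2$ its belief is $\tau\psi s>\psi^2z$. Only one channel is skipped per step. So at each step $t\le T-1$, some channel that started at $z$ has never been skipped and has belief $\psi^tz$. By induction, the tagged channel is above it, and is therefore sensed, at every step $t\ge2$. Its belief at that step is $\psi^{t-2}\tau\psi s$, which is close to $w_{t-2}$. The sum equals $a(1+\sigma)$.

If $j=0$, then $\tau s>\psi z$. The same argument shows that the tagged channel is sensed at every step $t\ge1$, with belief $\psi^{t-1}\tau s$ close to $v_{t-1}$. The sum equals $bS$.

The sum always lies in $[0,b(1+S)]$. By~\eqref{eq:q}, $\partial_sW_{T-1}^1<\partial_sW_{T-1}^0$ almost everywhere on $(y,x)$. The two functions agree at $s=y$. Hence
\[
W(x,R)=W^1_{T-1}(x;R)<W^0_{T-1}(x;R)\le V(x,R),
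\]
which proves the proposition.

\section{Proof of Theorem~\ref{th:class}}
\label{app:class}

\textbf{Separated channels.} We show by induction that $U_n(\Omega)=V_n(\tau_1\omega_1,\dots,\tau_N\omega_N)$ is affine. This is clear for $n=-1$. If $U_{n-1}$ is affine, then
\[
Q_n^A(\Omega)=\sum_{i\in A}\omega_i+\beta U_{n-1}(\Omega),
\]
so the myopic action is optimal. At $(\tau_1\omega_1,\dots,\tau_N\omega_N)$ the set $D$ always holds $k$ largest beliefs, so $U_n$ is affine too. Hence the myopic policy is optimal.

\textbf{Necessity.} Suppose that $W_1=V_1$. Let $H_A(\Omega)$ be the expected sum of the $k$ largest entries of $\cT_A\Omega$, so that $Q_1^A=\sum_{i\in A}\omega_i+\beta H_A$. Call $A$ a \emph{top set} if it holds $k$ largest entries of $\Omega$. Where $A$ is the unique top set, $Q_1^A=V_1$. By continuity, the same holds wherever $A$ is a top set. Thus
\begin{equation}
H_A(\Omega)=H_{A'}(\Omega)\quad\text{whenever $A$ and $A'$ are both top sets.}
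\label{eq:tie}
\end{equation}
Number the channels so that $p^1_{01}\ge\dots\ge p^N_{01}$, and put $\theta=p^k_{01}$. Note that $p^i_{11}>\theta$ for $i\le k$. Below, $\omega>0$ is sufficiently small.

\emph{Step 1: comparing channel $k$ with a channel $j>k$.} Give belief $1$ to channels $1,\dots,k-1$, belief $\omega$ to channels $k$ and $j$, and belief $0$ to the rest. Under either top set, the $k$ largest next beliefs are those of channels $1,\dots,k-1$ and the larger of those of $k$ and $j$. So~\eqref{eq:tie} gives
\begin{equation}
\E\max\{\tau_kX_\omega,\tau_j\omega\}=\E\max\{\tau_k\omega,\tau_jX_\omega\}.
\label{eq:pair}
\end{equation}

Suppose that $p^j_{01}<\theta$. The left side of~\eqref{eq:pair} is $\tau_k\omega$, and the right side is at least $\tau_k\omega+\eta\omega(p^j_{11}-\tau_k\omega)^+$. Letting $\omega\to0$ gives $p^j_{11}\le\theta$.

Suppose that $p^j_{01}=\theta$. Subtract $\theta$ from~\eqref{eq:pair}, divide by $\omega$ and let $\omega\to0$:
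\[
\eta\delta_k+\max\{\epsilon\delta_k,\delta_j\}=\eta\delta_j+\max\{\epsilon\delta_j,\delta_k\}.
\]
If $\delta_k>\delta_j$, the left side is $\max\{\delta_k,\eta\delta_k+\delta_j\}$, which is less than the right side $\delta_k+\eta\delta_j$. The case $\delta_j>\delta_k$ is symmetric. Hence channels $j$ and $k$ are identical.

If $p^{k+1}_{01}<\theta$, the channels are separated with $D=\{1,\dots,k\}$, and we are done. Assume from now on that $p^{k+1}_{01}=\theta$. Any two channels with $p_{01}=\theta$ can be numbered $k$ and $k+1$. So all such channels are identical, with a common map $\tau$. It remains to show that there are no other channels.

\emph{Step 2: no channel has $p^j_{01}<\theta$.} Such a channel would have $p^j_{11}\le\theta$ by Step~1. Give belief $1$ to channels $1,\dots,k-1$, belief $\omega$ to channels $k,k+1,j$, and belief $0$ to the rest. Then
\[
H_{\{1,\dots,k-1,j\}}=\sum_{i<k}p^i_{11}+\tau\omega
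<\sum_{i<k}p^i_{11}+\E\,\tau(\max\{X_\omega,\omega\})\le H_{\{1,\dots,k\}},
\]
which contradicts~\eqref{eq:tie}.

\emph{Step 3: no channel has $p^i_{01}>\theta$.} Otherwise $p^1_{01}>\theta$ and $k\ge2$. Give belief $1$ to channels $2,\dots,k-1$, belief $\varphi^{-1}(\omega)>\omega$ to channel $k$, belief $\omega$ to channels $1$ and $k+1$, and belief $0$ to the rest. Both $A=\{1,\dots,k\}$ and $A'=\{2,\dots,k+1\}$ are top sets.

Under $A$, the next beliefs of channels $1,\dots,k$ are at least $\tau\omega$, and the others are at most $\tau\omega$. Thus $H_A=\sum_{i\le k}\tau_i\omega_i$. Under $A'$, the next beliefs of channels $1,\dots,k$ have this same expected sum. With positive probability, however, channel $k$ returns a NACK and channel $k+1$ an ACK. The sum of the $k$ largest next beliefs is then strictly greater than the sum over $1,\dots,k$. Hence $H_{A'}>H_A$, which contradicts~\eqref{eq:tie}.

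All channels are therefore identical. The last assertion of Theorem~\ref{th:class} now follows from Theorem~\ref{th:opt}.

\end{document}
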